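# Sharp Exponents for Batch Reinforcement Learning: A Kiefer–Wolfowitz Theorem for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

With linear action-value functions, batch reinforcement learning can require about $(1-\gamma^2)^{-d/2}$ queries even under the best a priori data distribution (Zanette, 2021). That bound concerns one feature set, the Euclidean ball. We introduce a design criterion for discounted problems and prove that its optimal value is at most $\frac d2\log\frac1{1-\gamma^2}$ for *every* symmetric feature set in dimension $d$. The bound is sharp up to a dimension-free term, and it becomes the Kiefer–Wolfowitz theorem as $\gamma\to0$. For factored features, the optimal value is the *exact exponent* of the query complexity of policy evaluation and of policy optimization. For unrestricted features, we prove an upper bound of $(1-\gamma)^{-d/2}e^{o(d)}$ and show that the worst case is equivalent to an extremal problem from coding theory. The main tool is a new information inequality for exchangeable pairs whose constant is the Gaussian one.

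## 1 Introduction

A batch learner commits to its data before seeing any of it. In linear regression this commitment is cheap. By the theorem of Kiefer and Wolfowitz (1960), every feature set in $\mathbb R^d$ has a sampling distribution under which the normalized prediction variance is at most $d$ everywhere. In particular, no feature set is harder than the Euclidean ball.

**The known lower bound.** Discounted reinforcement learning (RL) behaves differently. Zanette (2021) lets an oracle choose any query set in advance and reveals the exact reward and transition function at each query. When the features fill the ball, the oracle still needs
$$\mathcal N(\gamma,d)=1/\mathbb P(|U_1|\ge\gamma)$$
queries, where $U$ is uniform on the unit sphere. For fixed $\gamma$, this is $(1-\gamma^2)^{-d/2}$ up to a polynomial in $d$. The same work shows that the Kiefer–Wolfowitz design can fail with unlimited data.

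**What is missing.** These results do not say what should replace the classical design. They also do not say whether other features are much harder than the ball. This leads to our question:

> **For given features, what is the best a priori distribution, and how large can its cost be?**

**The design criterion.** We measure a distribution $\mu$ by the relative entropy needed to move its mean to a discounted feature $\gamma z$, for the worst feature $z$. We write $R_\gamma(Z)$ for the optimal value on the feature set $Z$.

### 1.1 Contributions

We show that

1. $R_\gamma(Z)\le\frac d2\log\frac1{1-\gamma^2}$ for every symmetric feature set and every discount factor (Theorem 1);
2. if the action value is a sum over components of dimension $o(d)$, the batch query complexity is $\exp(R_\gamma(Z)+o(d))$, so the worst case for such features is $\mathcal N(\gamma,d)^{1+o(1)}$ (Theorem 2 and Corollary 1);
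3. for arbitrary features, $(1-\gamma)^{-d/2}e^{o(d)}$ queries suffice, and the worst case equals, up to polynomial factors, the largest order of a rank-$d$ matrix that is $\gamma$-close to the identity (Theorem 3);
4. polynomially many queries suffice for all feature sets if and only if $\gamma=O(1/\sqrt d)$ (Corollary 2).

The main *technical* contribution is Theorem 4. Every centered, finitely supported distribution on $\mathbb R^d$ can be coupled with itself so that $\mathbb E[X'\mid X]=\gamma X$, using no more mutual information than a Gaussian would.

For unrestricted features we do not determine the exact exponent: a factor $(1+\gamma)^{d/2}$ remains. Section 5.3 shows that removing it from the upper bound would solve a classical packing problem.

### 1.2 Literature

Wang et al. (2021) prove batch lower bounds for a fixed distribution. Johnson et al. (2024) extend Zanette's construction on the ball to several batches. Perdomo et al. (2023) and Amortila et al. (2026) analyze linear estimators through quantities that depend on the unknown dynamics, which an a priori design cannot use.

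Value iteration with non-expansive interpolation is due to Gordon (1995) and Tsitsiklis and Van Roy (1996); see also Zanette et al. (2019). It links our problem to the approximation of convex bodies by polytopes. There, the bounds of Naszódi et al. (2020) and Arya et al. (2024) have the form $e^{O(d)}(1-\gamma)^{-(d-1)/2}$. Theorem 3 removes the exponential factor at fixed $\gamma$ for symmetric bodies. For small $\gamma$, the bounds of Alon (2009) and Barvinok (2014) are better than Theorem 3(ii). Latała and Nayar (2020) prove a moment analogue of Theorem 1 up to a universal constant.

The proof of Theorem 4 uses a discrete step of stochastic localization (Eldan, 2013). The information cost of localization was studied by Eldan (2020) and El Alaoui and Montanari (2022), and the associated Markov chains by Chen and Eldan (2022). Our new step is a lower bound on the information carried by *two* samples, which yields the sharp constant.

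## 2 Preliminaries

We consider MDPs with discount factor $\gamma\in(0,1)$ and rewards in $[-1,1]$. The action-value function of a policy $\pi$ is $Q^\pi$, and the optimal one is $Q^\star$. Logarithms are natural, and $C$ denotes an absolute constant. Put
$$H=\frac1{1-\gamma},\qquad L=\log(2H),\qquad c_d(\rho)=\frac d2\log\frac1{1-\rho^2}.$$

A known feature map $\phi(s,a)$ has compact image $Z\subset\mathbb R^d$, the *feature set*. We write
$$\|\theta\|=\max_{z\in Z}|\theta\cdot z|,$$
and $|\cdot|$ for the Euclidean norm. We assume $Z=-Z$. Remark 1 removes this assumption from the upper bounds.

Relative entropy is $\mathrm{KL}$ and mutual information is $I$. We use two standard facts.

**Fact 1 (Gibbs inequality).** For probability measures $q,\mu$ and $q$-integrable $f$, we have $\log\mathbb E_\mu e^f\ge\mathbb E_qf-\mathrm{KL}(q\|\mu)$.

**Fact 2 (Nets; Haussler and Welzl, 1987; Blumer et al., 1989).** Let $\mu$ be a probability measure on $\mathbb R^d$ and let $p\in(0,1]$. Some set of at most $Cd\,p^{-1}\log(2/p)$ points of its support meets every open half-space of measure at least $p$.

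## 3 Batch Reinforcement Learning

We use the policy-free protocol of Zanette (2021).

1. *(Input)* The oracle receives the state-action space, $\phi$ and $\gamma$.
2. *(Query selection)* It chooses $n$ state-action pairs.
3. *(Data collection)* The batch algorithm receives the exact reward and transition function at these pairs.
4. *(Output)* For off-policy evaluation (OPE), it receives a policy $\pi$ and estimates $Q^\pi(s^\star,\cdot)$ at the start state $s^\star$. For best policy identification (BPI), it returns a policy.

The learner is *$(\epsilon,\delta)$-sound* if, on every instance, its error is below $\epsilon$ with probability above $1-\delta$. The error is the largest estimation error over actions for OPE, and the suboptimality at $s^\star$ for BPI.

**Assumption 1 (Realizability).** The target function, $Q^\pi$ for OPE and $Q^\star$ for BPI, equals $\theta\cdot\phi$ for some $\|\theta\|\le1$.

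**Assumption 2 (All-policy realizability).** The action-value function of every policy has this form.

The *query complexity of $Z$* is the least $n$ that permits $(1,1/2)$-soundness on every state-action space with feature set $Z$.

**Definition 1.** A set $X\subset Z$ is *$\gamma$-norming* if $\max_{x\in X}|\theta\cdot x|>\gamma\|\theta\|$ whenever $\|\theta\|>0$. The least size of such a set is $n(Z,\gamma)$.

The following reduction combines the interpolation methods cited above with Zanette's construction. It is proved in Appendix A.

**Proposition 1.**

(i) For OPE and BPI, under either assumption, the query complexity of $Z$ is $n(Z,\gamma)$. This many queries determine the target function exactly.

(ii) Suppose feedback is sampled and $X$ is $\rho$-norming, with $\rho>\gamma$. Then $\lceil8\log(2|X|/\delta)/((\rho-\gamma)\epsilon)^2\rceil$ samples at each point of $X$ give uniform error at most $\epsilon$ with probability at least $1-\delta$.

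## 4 Intuition

Regression only needs each feature $z$ to be a linear combination of the queried features. Bootstrapping feeds the estimate back into its own targets, so errors must also not grow. Proposition 1 says that this requires $\gamma z$ to be an *average* of queried features and their negatives.

Suppose the queries are drawn from $\mu$. Let
$$\Lambda_\mu(\theta)=\log\mathbb E_{z\sim\mu}e^{\theta\cdot z},\qquad \Lambda^*_\mu(x)=\sup_\theta\,[\theta\cdot x-\Lambda_\mu(\theta)].$$
The cheapest reweighting of $\mu$ with mean $\gamma z$ has relative entropy $\Lambda^*_\mu(\gamma z)$. A reweighting can be simulated from about $e^{\mathrm{KL}}$ samples when its log-likelihood ratio concentrates (Chatterjee and Diaconis, 2018). This suggests minimizing $\max_z\Lambda_\mu^*(\gamma z)$.

To bound the minimum, let an adversary draw $\theta$ from a prior. The oracle would like to query the feature that maximizes $\theta\cdot z$, but that feature may be too rare. It can instead use the maximizer for a noisy copy $\theta'$. If $\mathbb E[\theta\mid\theta']=\gamma\theta'$, this retains a fraction $\gamma$ of the maximum on average, at an entropy cost of at most $I(\theta;\theta')$. For a Gaussian prior the cost is $c_d(\gamma)$. The main work is to show that no prior costs more.

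## 5 Sharp Exponents

### 5.1 The Design Theorem

**Definition 2.** For $\rho\in[0,1]$, the *design value* of $Z$ is
$$R_\rho(Z)=\min_\mu\sup_{z\in Z}\Lambda_\mu^*(\rho z)=\min_\mu\sup_\theta\,\big[\rho\|\theta\|-\Lambda_\mu(\theta)\big],$$
where $\mu$ ranges over probability measures on $Z$.

The objective is convex and lower semicontinuous in $\mu$, so the minimum is attained.

**Theorem 1 (Discounted Kiefer–Wolfowitz theorem).** For every feature set $Z\subset\mathbb R^d$ and every $\gamma\in(0,1)$,
$$R_\gamma(Z)\le c_d(\gamma).$$
Equivalently, some distribution $\mu$ on $Z$ satisfies
$$\mathbb E_{z\sim\mu}\,e^{\theta\cdot z}\ \ge\ (1-\gamma^2)^{d/2}\,e^{\gamma\|\theta\|}\qquad\text{for all }\theta\in\mathbb R^d. \tag{1}$$
For the Euclidean ball, $R_\gamma\ge c_d(\gamma)-\frac{\gamma^2}{2(1-\gamma^2)}$.

The classical theorem is a limiting case. The proof gives a symmetric $\mu$. Apply (1) to $\gamma d\,\theta$ with $\|\theta\|=1$ and expand in $\gamma$ to get
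$$\mathbb E_\mu(\theta\cdot z)^2\ge1/d-O_d(\gamma^2).$$
If $Z$ spans $\mathbb R^d$, any weak limit point as $\gamma\to0$ has covariance $\Sigma$ with $\max_z z^\top\Sigma^{-1}z\le d$.

### 5.2 Factored Features

Call $Z$ *$b$-factored* if $Z=Z_1\times\dots\times Z_m$, with symmetric blocks $Z_j\subset\mathbb R^{d_j}$ and $1\le d_j\le b$. The action value is then a sum over components, as in value decomposition for multi-agent RL (Sunehag et al., 2018). The blocks are otherwise arbitrary. Neither the dynamics nor the rewards need to factor.

**Theorem 2 (Exact exponent).** Every feature set satisfies
$$\log n(Z,\gamma)\ge R_\gamma(Z)-\log2.$$
If $Z$ is $b$-factored, then $R_\gamma(Z)=\sum_jR_\gamma(Z_j)$ and
$$\log n(Z,\gamma)\le R_\gamma(Z)+C\,L\,b^{1/4}d^{3/4}.$$

The upper bound is attained by solving one convex design problem per block and drawing queries from the product distribution.

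**Corollary 1 (The ball has the worst exponent).** Fix $\gamma$, and let $b\to\infty$ with $b=o(d)$. The largest query complexity of a $b$-factored feature set is
$$(1-\gamma^2)^{-d/2}e^{o(d)}=\mathcal N(\gamma,d)^{1+o(1)}.$$

*Proof.* Theorems 1 and 2 give the upper bound. A product of $\lceil d/b\rceil$ balls has design value at least $c_d(\gamma)-O_\gamma(d/b)$, which gives the lower bound. ∎

Two examples, verified in Appendix B, show how the exponent depends on the features.

- For $Z=\{\pm1\}^d$, the exponent per coordinate is $\frac{1+\gamma}2\log(1+\gamma)+\frac{1-\gamma}2\log(1-\gamma)$.
- For $m$ tabular blocks $\{\pm e_1,\dots,\pm e_b\}$, with $b$ and $\gamma$ fixed, the complexity lies between $2^{-m-1}|Z|^\gamma$ and $|Z|^{\gamma+o(1)}$. For large blocks, additivity thus reduces the cost from about $|Z|$ to about $|Z|^\gamma$.

### 5.3 Arbitrary Features

Let $\mathcal K(\gamma,d)$ be the largest order of a real square matrix with rank at most $d$, unit diagonal, and off-diagonal entries in $[-\gamma,\gamma]$. Such matrices were used for RL lower bounds by Du et al. (2020). Here they determine the worst case in both directions.

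**Theorem 3 (Worst case over all features).**

(i) With $\mathcal K=\mathcal K(\gamma,d)$,
$$\mathcal K\ \le\ \sup_{Z\subset\mathbb R^d}n(Z,\gamma)\ \le\ Cd\,\mathcal K\log(2\mathcal K).$$

(ii) For every $a\in(0,1]$,
$$\mathcal K(\gamma,d)\le(8d+8)^{1+1/a}\,H^{(1+a)d/2}.$$

Take $a=\sqrt{(\log d)/d}$ and use the lower bound for the ball. For fixed $\gamma$, this gives
$$(1-\gamma^2)^{-d/2}e^{-o(d)}\ \le\ \sup_Zn(Z,\gamma)\ \le\ (1-\gamma)^{-d/2}e^{o(d)}.$$

The Gram matrix of unit vectors with pairwise inner products in $[-\gamma,\gamma]$ is admissible for $\mathcal K$. For such codes, the two exponents above are those of Shannon (1959) and Rankin (1955). Part (ii) extends Rankin's exponent to matrices that need not be symmetric. By part (i), extending Corollary 1 to all feature sets would prove Shannon's lower bound asymptotically optimal for these codes. To our knowledge that problem is open.

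**Corollary 2 (Polynomial threshold).** For a sequence of discount factors $\gamma_d$, the quantity $\sup_Zn(Z,\gamma_d)$ is polynomially bounded in $d$ if and only if $\gamma_d=O(1/\sqrt d)$.

The ball does not detect this threshold, since $\mathcal N(\gamma,d)$ is still polynomial at $\gamma=\sqrt{(\log d)/d}$.

**Remark 1 (Features without symmetry).** The upper bound of Theorem 3 applies to $Z\cup-Z$, and a norming set for that union can be chosen inside $Z$. For a product of non-symmetric blocks, $2n(Z-Z,\gamma)+1$ exact queries suffice (Appendix A). Since $Z-Z$ is a product of symmetric blocks, the upper bound of Corollary 1 still holds.

## 6 The Size of the Separation with Online Learning

Under Assumption 2, adaptive access to a generative model solves BPI with polynomially many samples (Lattimore et al., 2020). The batch lower bounds hold under the same assumption. Hence, for factored features with $b=o(d)$, the design value is the exact exponent of the gap between batch and adaptive learning.

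Sampling noise does not change this exponent. Apply Proposition 1(ii) with $\rho=\gamma+(1-\gamma)/(2d)$. By the convexity in Lemma 2 and by Theorem 1, $R_\rho\le R_\gamma+L/2$. The sample size therefore obeys the upper bound of Theorem 2 up to a factor polynomial in $d$, $H$, $1/\epsilon$ and $\log(1/\delta)$.

## 7 Proof of Theorem 1

### 7.1 An Information Inequality

**Theorem 4.** Let $X$ be a finitely supported random vector in $\mathbb R^d$ with mean $m$, and let $\rho\in[0,1)$. There is an exchangeable pair $(X,X')$ with
$$\mathbb E[X'\mid X]=m+\rho(X-m)\qquad\text{and}\qquad I(X;X')\le c_d(\rho).$$

The regression condition is the one used for exchangeable pairs by Stein (1986). The bound $c_d(\rho)$ is the mutual information of two standard Gaussian vectors with correlation $\rho$.

**Setup.** Fix distinct points $x_1,\dots,x_N$. For a probability vector $\nu$, let $m(\nu)=\sum_i\nu_ix_i$. Call a matrix $P$ *feasible for $(\nu,\rho)$* if it is symmetric and nonnegative, has row sums $\nu$, and satisfies
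$$\sum_jP_{ij}x_j=\nu_i\big(\rho x_i+(1-\rho)m(\nu)\big)\qquad\text{for all }i. \tag{2}$$
The matrix
$$P^0(\nu,\rho)=\rho\,\mathrm{diag}(\nu)+(1-\rho)\nu\nu^\top$$
is feasible. The feasible set is compact and mutual information is continuous. So there is a least mutual information $J(\nu,\rho)$ among feasible matrices.

**Lemma 1.** $J$ is upper semicontinuous in $(\nu,\rho)$ for $\rho<1$.

*Proof.* Let $P$ be optimal for $(\nu,\rho)$, and put $E=P-P^0(\nu,\rho)$. Then $E$ is symmetric and vanishes outside $(\operatorname{supp}\nu)^2$. It also satisfies $\sum_jE_{ij}=0$ and $\sum_jE_{ij}x_j=0$.

For $t\in(0,1)$, the matrix $P^0(\nu,\rho)+tE=(1-t)P^0(\nu,\rho)+tP$ is strictly positive on $(\operatorname{supp}\nu)^2$. Hence $P^0(\nu',\rho')+tE$ is feasible for all $(\nu',\rho')$ near $(\nu,\rho)$. Let $(\nu',\rho')\to(\nu,\rho)$, and then let $t\to1$. ∎

*Proof of Theorem 4.* Fix $\rho_0<1$ and $\kappa>0$. By Lemma 1, the function
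$$J(\nu,\rho)-c_d(\rho)-\kappa\rho$$
attains its maximum over all $\nu$ and all $\rho\in[0,\rho_0]$. It suffices to show that this maximum is not positive, since $\kappa$ and $\rho_0$ are arbitrary.

Suppose it is positive at a maximizer $(\nu,\rho)$. If $\rho=0$ or $\nu$ is a point mass, the independent coupling is feasible and $J=0$. So $\rho>0$, and the covariance of $\nu$ has rank $k$ with $1\le k\le d$. On the support of $\nu$, write $x_i=m(\nu)+Bu_i$, where $B$ has full column rank and the $u_i\in\mathbb R^k$ satisfy
$$\sum_i\nu_iu_i=0,\qquad\sum_i\nu_iu_iu_i^\top=\mathrm{Id}_k.$$
Condition (2) is unchanged by this change of coordinates. Below, $s>0$ is small, and the constants in $O(\cdot)$ do not depend on $s$.

**Splitting the measure.** Let $Y$ be uniform on $\{\pm e_1,\dots,\pm e_k\}$, and define
$$\nu^y_i=\nu_i(1+s\,y\cdot u_i).$$
These are probability vectors with average $\nu$. The mean of $u$ under $\nu^y$ is $sy$. Define $\rho'$ by $1-\rho=(1-\rho')(1-s^2/k)$. Then $0<\rho'<\rho$ and
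$$\rho-\rho'=(1-\rho)s^2/k+O(s^4). \tag{3}$$

Let $P^y$ be optimal for $(\nu^y,\rho')$, and set $P=\mathbb E P^Y$. Since $\mathbb EY=0$ and $\mathbb EYY^\top=\mathrm{Id}_k/k$,
$$\sum_jP_{ij}u_j=\nu_i\,\mathbb E\big[(1+sY\cdot u_i)\big(\rho'u_i+(1-\rho')sY\big)\big]=\nu_i\Big(\rho'+(1-\rho')\frac{s^2}k\Big)u_i=\nu_i\rho\,u_i.$$
So $P$ is feasible for $(\nu,\rho)$.

Draw $Y$, then draw $(X,X')$ from $P^Y$, and let $U,U'$ be their $u$-coordinates. We have
$$\mathbb E[Y\cdot U]=\mathbb E[Y\cdot U']=s,\qquad \mathbb E|U+U'|^2=2k(1+\rho). \tag{4}$$

**Counting information.** Expanding each term into entropies gives the identity
$$I(X;X')=I(X;X'\mid Y)+I(X;Y)+I(X';Y)-I\big((X,X');Y\big). \tag{5}$$
The first term on the right is $\mathbb EJ(\nu^Y,\rho')$. A Taylor expansion gives
$$I(X;Y)=I(X';Y)=\mathbb E\,\mathrm{KL}(\nu^Y\|\nu)=s^2/2+O(s^3).$$

For the last term, apply Fact 1 to the conditional law of $Y$ given $(X,X')$. Take the uniform law as reference and $f(y)=t\,y\cdot(U+U')$. For bounded $w$ we have $\log\mathbb Ee^{tY\cdot w}=t^2|w|^2/(2k)+O(t^4)$. Averaging and using (4),
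$$I\big((X,X');Y\big)\ge2ts-t^2(1+\rho)-O(t^4).$$
With $t=s/(1+\rho)$, the right side is $s^2/(1+\rho)-O(s^4)$. Substituting into (5),
$$J(\nu,\rho)\le\mathbb EJ(\nu^Y,\rho')+\frac{\rho}{1+\rho}s^2+O(s^3). \tag{6}$$

**Using maximality.** Since $(\nu,\rho)$ is a maximizer, every $y$ satisfies
$$J(\nu^y,\rho')\le J(\nu,\rho)-\big(c_d(\rho)-c_d(\rho')\big)-\kappa(\rho-\rho').$$
Now use $c_d'(\rho)=d\rho/(1-\rho^2)$, equation (3) and $k\le d$ to get
$$J(\nu^y,\rho')\le J(\nu,\rho)-\frac\rho{1+\rho}s^2-\frac{\kappa(1-\rho)}ks^2+O(s^4).$$
Together with (6), this gives $\kappa(1-\rho)s^2/k\le O(s^3)$, which is false for small $s$. ∎

Dropping the last term of (5) would only give $\frac d2\log\frac1{1-\rho}$. That term supplies the factor $1+\rho$.

### 7.2 From the Coupling to the Design

For each $\theta$, the symmetric measures that satisfy (1) form a closed subset of a weakly compact set. It therefore suffices to satisfy (1) on an arbitrary finite set $\Theta=-\Theta$ with $0\notin\Theta$.

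For a symmetric measure $\mu$ on $Z$ and a distribution $\nu$ on $\Theta$, put
$$F(\mu,\nu)=\mathbb E_{\theta\sim\nu}\big[\Lambda_\mu(\theta)-\gamma\|\theta\|\big].$$
This function is continuous, concave in $\mu$ and linear in $\nu$. By the minimax theorem, it suffices to find for each $\nu$ some $\mu$ with $F(\mu,\nu)\ge-c_d(\gamma)$. Symmetrizing $\nu$ does not change $F$, so we may take $\nu$ symmetric, and hence centered.

Let $(\theta,\theta')$ be the pair that Theorem 4 gives for $\nu$ and $\rho=\gamma$. Choose an odd map $z(\cdot):\Theta\to Z$ with $\theta\cdot z(\theta)=\|\theta\|$. Let $\mu$ be the law of $z(\theta')$, which is symmetric. Apply Fact 1 to the conditional law of $z(\theta')$ given $\theta$, and average:
$$\mathbb E\Lambda_\mu(\theta)\ \ge\ \mathbb E[\theta\cdot z(\theta')]-I(\theta;z(\theta'))\ \ge\ \gamma\,\mathbb E\|\theta'\|-c_d(\gamma).$$
The last step uses $\mathbb E[\theta\mid\theta']=\gamma\theta'$ and the data processing inequality. This proves (1).

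### 7.3 Sharpness

Let $\mu$ be optimal for the ball, with value $R$, and let $\theta\sim N(0,\sigma^2\mathrm{Id})$. Then
$$e^{\sigma^2/2}\ge\mathbb Ee^{\Lambda_\mu(\theta)}\ge e^{-R}\,\mathbb Ee^{\gamma|\theta|}.$$
Put $g=\gamma^2/(1-\gamma^2)$. The law $N(0,\sigma^2\mathrm{Id}/(1-\gamma^2))$ has relative entropy $dg/2-c_d(\gamma)$ with respect to the law of $\theta$. A standard Gaussian vector has expected length at least $\sqrt{d-1}$. Fact 1 therefore gives
$$R\ge c_d(\gamma)-dg/2+\sigma\sqrt{g(d-1)}-\sigma^2/2.$$
The supremum of the right side over $\sigma>0$ is $c_d(\gamma)-g/2$. ∎

## 8 Discussion

Classical design controls a variance, while design for bootstrapping has to control a large deviation. Theorem 1 shows that the second problem also has a sharp bound that is independent of the features. For factored features, this determines the exponent of batch RL and identifies a distribution that attains it.

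The factored structure is used only to make a log-likelihood ratio concentrate. Theorem 3 shows that dispensing with this step in general would require solving a packing problem. An intermediate question is whether Corollary 1 extends to features with overlapping local scopes.

## A Proof of Proposition 1

**Upper bound.** Query one state-action pair for each feature in a $\gamma$-norming set $X$. The true parameter satisfies the Bellman equations at these pairs. Suppose $\theta$ and $\theta'$ both satisfy them, and put $e=\theta-\theta'$.

For evaluation and for control, the two induced state values differ at every state by a number in $[\min_Ze\cdot z,\ \max_Ze\cdot z]$. Subtracting the Bellman equations gives
$$\gamma\min_{z\in Z}e\cdot z\ \le\ e\cdot x\ \le\ \gamma\max_{z\in Z}e\cdot z\qquad(x\in X). \tag{7}$$
Since $X$ is norming, $\|e\|=0$. So the target function is determined.

For Remark 1, take a norming set for $Z-Z$. Write each of its elements as $x-x'$ with $x,x'\in Z$, and query both $x$ and $x'$, together with one arbitrary feature. By (7), $|e\cdot(x-x')|\le\gamma\max_{y\in Z-Z}e\cdot y$ for each element. Hence $e\cdot z$ is constant on $Z$. By (7) again, that constant is zero.

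**Lower bound.** Let the start state have one action of feature $z$ for each $z\in Z$. Also let each $z\in Z$ be a state with a single action, of feature $z$.

If fewer than $n(Z,\gamma)$ pairs are queried, some $\theta$ with $\|\theta\|=1$ has $|\theta\cdot x|\le\gamma$ at every queried feature $x$. Choose $z^+\in Z$ with $\theta\cdot z^+=1$. Let $t(z)$ be the projection of $\theta\cdot z/\gamma$ onto $[-1,1]$.

Define two MDPs $M_\pm$ with the same transitions. A pair of feature $z$ moves to state $z^+$ with probability $(1+t(z))/2$, and otherwise to state $-z^+$. Its reward is $\pm(\theta\cdot z-\gamma t(z))$.

The expected value of $\theta\cdot\phi$ at the next state is $t(z)$. Hence $\pm\theta\cdot\phi$ solves the Bellman equation of every policy in $M_\pm$, and Assumption 2 holds. Both rewards vanish at all queries, so the two datasets coincide.

The action $z^+$ has value $\pm1$ at the start state, so no estimate has error below 1 in both MDPs. Any action $z$ has suboptimality $1\mp\theta\cdot z$, so no policy has error below 1 in both. No learner is therefore $(1,1/2)$-sound.

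**Sampled feedback.** By the separation theorem, $\rho Z\subset\operatorname{conv}(X\cup-X)$. So each $z\in Z$ can be written as $\sum_{x\in X}w_x(z)x$ with $\|w(z)\|_1\le1/\rho$. For $v\in\mathbb R^X$, set $Q_v(s,a)=w(\phi(s,a))\cdot v$.

Let $(\widehat Tv)_x$ be the empirical Bellman backup of $Q_v$ at the pair queried for $x$. The map $\widehat T$ is a $\gamma/\rho$-contraction in the sup norm. The vector $v^\star=(\theta\cdot x)_{x\in X}$ makes $Q_{v^\star}$ the target function. With $k$ samples per pair, Hoeffding's inequality gives
$$\|\widehat Tv^\star-v^\star\|_\infty\le\xi:=\sqrt{8\log(2|X|/\delta)/k}$$
with probability at least $1-\delta$. The fixed point $\hat v$ of $\widehat T$ then satisfies
$$\|Q_{\hat v}-Q_{v^\star}\|_\infty\le\frac1\rho\cdot\frac{\xi}{1-\gamma/\rho}=\frac\xi{\rho-\gamma}.\qquad∎$$

## B Proof of Theorem 2

### B.1 Properties of the Design Value

**Lemma 2.** $R_\rho(Z)$ is nonnegative, convex in $\rho$, and additive over products of symmetric sets.

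*Proof.* Taking $\theta=0$ gives nonnegativity. For convexity, mix the optimal designs at two values of $\rho$ and use the concavity of $\Lambda_\mu$ in $\mu$.

On $Z_1\times Z_2$ we have $\|\theta\|=\|\theta_1\|+\|\theta_2\|$. Product designs therefore show that $R_\rho$ is subadditive.

Conversely, fix any $\mu$ on the product and any $\eta>0$. Let $\mu_1$ be its first marginal. Choose $\theta_1$ with $\rho\|\theta_1\|-\Lambda_{\mu_1}(\theta_1)\ge R_\rho(Z_1)-\eta$. Tilt $\mu$ by $e^{\theta_1\cdot z_1}$, normalize, and let $\mu_2$ be the second marginal of the result. Choose $\theta_2$ for $\mu_2$ in the same way. Since
$$\Lambda_\mu(\theta_1,\theta_2)=\Lambda_{\mu_1}(\theta_1)+\Lambda_{\mu_2}(\theta_2),$$
the value of $\mu$ is at least $R_\rho(Z_1)+R_\rho(Z_2)-2\eta$. ∎

**Lemma 3.** Let $\mu$ attain $R=R_\rho(Z)$. For each $\theta$ there is a distribution $q$ with $\mathrm{KL}(q\|\mu)\le R$ and $\mathbb E_q[\theta\cdot z]\ge\rho\|\theta\|$.

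*Proof.* Put $v=\rho\|\theta\|$ and $f(t)=\Lambda_\mu(t\theta)$. Then $f(t)\ge tv-R$ for all $t\ge0$. If $f'(0)\ge v$, take $q=\mu$. If $f'(t)=v$ for some $t>0$, take $q\propto e^{t\theta\cdot z}\mu$. Its relative entropy is $tv-f(t)\le R$.

Otherwise $f'(t)<v$ for all $t\ge0$, so $\theta\cdot z\le v$ almost surely. Letting $t\to\infty$ in $f(t)-tv\ge-R$ gives $\mu(\theta\cdot z=v)\ge e^{-R}$. Take $q$ to be $\mu$ conditioned on that event. ∎

### B.2 Lower Bound

Let $X$ be $\gamma$-norming, and let $\mu$ be uniform on $X\cup-X$. Then $\mathbb E_\mu e^{\theta\cdot z}\ge e^{\gamma\|\theta\|}/(2|X|)$ for all $\theta$. Hence $R_\gamma(Z)\le\log(2|X|)$.

### B.3 Upper Bound

Set $\tau=\frac14(b/d)^{1/4}$ and
$$\rho=\gamma+2\tau(1-\gamma)=(1-4\tau)\gamma+4\tau\cdot\tfrac{1+\gamma}2.$$
Let $\mu_j$ attain $R_j=R_\rho(Z_j)$, and put $\mu=\bigotimes_j\mu_j$. Since $c_{d_j}(\frac{1+\gamma}2)\le d_jL/2$, Theorem 1 and Lemma 2 give
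$$R_j\le d_jL/2,\qquad\sum_jR_j\le R_\gamma(Z)+2\tau dL. \tag{8}$$

Fix $\theta$ with $\sum_j\|\theta_j\|=1$. Let $q_j$ be given by Lemma 3 for $\theta_j$, and put $\ell_j=\log(dq_j/d\mu_j)$.

**Truncation.** On $[0,1]$ we have $w|\log w|\le1/e$ and $w\log^2w\le1$. The positive and negative parts of $\ell_j$ therefore satisfy
$$\mathbb E_{q_j}\ell_j^+\le R_j+1/e\le2d_jL,\qquad\mathbb E_{q_j}(\ell_j^-)^2\le1.$$
With $T=2bL/\tau$, Markov's inequality gives $q_j(\ell_j>T)\le\tau$. Let $\tilde q$ be the product of the laws $q_j(\cdot\mid\ell_j\le T)$. Since $1/(1-\tau)\le e^{2\tau}$ and there are at most $d$ blocks,
$$\frac{d\tilde q}{d\mu}\le\exp\Big(\sum_j\ell_j+2\tau d\Big). \tag{9}$$

**The tilted law reaches the cap.** Each slack $\|\theta_j\|-\theta_j\cdot z_j$ is nonnegative. Conditioning therefore multiplies its mean by at most $1/(1-\tau)$, and
$$\mathbb E_{\tilde q}[1-\theta\cdot z]\le\frac{1-\rho}{1-\tau}\le(1-\gamma)(1-\tau).$$
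By Markov's inequality, $\tilde q(\theta\cdot z>\gamma)\ge\tau$.

**The likelihood ratio concentrates.** Conditioning on $\ell_j\le T$ does not increase the mean of $\ell_j$, so $\mathbb E_{\tilde q}\sum_j\ell_j\le\sum_jR_j$. By independence and $LT\ge1$,
$$\operatorname{Var}_{\tilde q}\sum_j\ell_j\le\sum_j\frac{2d_jLT+1}{1-\tau}\le4dLT=\frac{8bdL^2}\tau.$$
By Chebyshev's inequality, $\sum_j\ell_j$ exceeds $\sum_jR_j+4L\sqrt{bd}/\tau$ with probability at most $\tau/2$.

**Conclusion.** With $\tilde q$-probability at least $\tau/2$, we have $\theta\cdot z>\gamma$ and $\sum_j\ell_j$ stays below this level. By (8) and (9),
$$\mu(\theta\cdot z>\gamma)\ge\frac\tau2\exp\Big(-R_\gamma(Z)-2\tau d(L+1)-\frac{4L\sqrt{bd}}\tau\Big)\ge\exp\big(-R_\gamma(Z)-CLb^{1/4}d^{3/4}\big).$$
Call the right side $p$. The bound holds for every $\theta$ of norm 1, so Fact 2 gives a $\gamma$-norming set of size at most $Cd\,p^{-1}\log(2/p)$. Since $\log(2/p)=O(dL)$, the extra factors are absorbed into the error term. ∎

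### B.4 The Examples

For $\{\pm1\}$, symmetry and convexity make the uniform design optimal. Its value is $\sup_t(\gamma t-\log\cosh t)$, which is the stated formula.

For $\{\pm e_1,\dots,\pm e_b\}$, the uniform design gives $R_0=0$ and $R_1\le\log(2b)$. Convexity then gives $R_\gamma\le\gamma\log(2b)$. Conversely, any design puts mass at most $1/(2b)$ on some feature $z$. For $\theta=z\log(2b)$ we get $\Lambda_\mu(\theta)\le\log2$, so $R_\gamma\ge\gamma\log(2b)-\log2$. Now apply Theorem 2.

## C Proof of Theorem 3 and Corollary 2

### C.1 Proof of Theorem 3(ii)

Factor an admissible matrix of order $N$ as $(\theta_i\cdot z_j)$ with vectors in $\mathbb R^d$, and append the pairs $(-\theta_i,-z_i)$. The resulting $2N$ pairs satisfy $\theta_i\cdot z_i=1$, and $\theta_i\cdot z_j\le\gamma$ for $i\ne j$. Put
$$S_{ij}=H(1-\theta_i\cdot z_j),$$
so that $S_{ii}=0$ and $S_{ij}\ge1$ for $i\ne j$.

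For a probability vector $p$ on the pairs, define
$$G(p)=p^\top Sp=H\,\mathbb E_p[(\theta-\mathbb E_p\theta)\cdot z],\qquad h(p)=-\frac1a\log\sum_ip_i^{1+a}.$$
Fix $\lambda>(1+a)d/2$, and let $p$ maximize
$$\Phi(p)=h(p)-\lambda\log\max\{G(p),1\}.$$
The uniform vector has $G=H$, so
$$\log(2N)-\lambda\log H\le\Phi(p). \tag{10}$$

**The maximizer has $G(p)\le1$.** Suppose not. On the support of $p$, define the probability vector $r_i\propto p_i^{1-a}$.

The function $\psi(t)=\log\sum_{p_i>0}p_i^t$ is convex, so $\psi((1+a)t)-(1+a)\psi(t)$ is nondecreasing for $t\ge0$. Comparing $t=1-a$ with $t=1$ gives $h(r)\ge h(p)$. Maximality of $p$ then forces $G(r)\ge G(p)$.

On the support, write $\theta_i=\mathbb E_r\theta+Bu_i$, where $u_i\in\mathbb R^k$ has mean zero and identity covariance under $r$, and $k\le d$. For $l\le k$, consider the direction $v^l_i=r_iu_{il}$. Its entries sum to zero and vanish outside the support of $p$. So the second derivative of $\Phi$ at $p$ along $v^l$ is at most zero.

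Along $v^l$, dropping a nonnegative square term,
$$h''\ge-(1+a)\frac{\sum_ip_i^{a-1}r_i^2u_{il}^2}{\sum_ip_i^{1+a}}=-\frac{1+a}{\big(\sum_ip_i^{1+a}\big)\big(\sum_ip_i^{1-a}\big)}\ge-(1+a).$$
The sums run over the support, and the last step is the Cauchy–Schwarz inequality. Along the same direction,
$$G''=-2H\,(Be_l)\cdot\mathbb E_r[u_lz].$$
Summing this over $l$ gives $-2G(r)$. Since $(-\log G)''\ge-G''/G$, the $k$ second derivatives of $\Phi$ sum to at least
$$-(1+a)d+2\lambda\,G(r)/G(p)>0.$$
This is a contradiction.

**The maximizer has a heavy atom.** Let $T_{ij}=1-S_{ij}$. This matrix has rank at most $d+1$, unit diagonal and nonpositive off-diagonal entries. Put $c=\sum_ip_i^2$. Since $p^\top Tp=1-G(p)\ge0$,
$$\sum_{i,j}p_ip_j|T_{ij}|\le2c.$$

Draw $k=\lceil1/(4c)\rceil$ indices independently from $p$, and form the corresponding $k\times k$ matrix of entries of $T$. It has unit diagonal. Each row has expected absolute off-diagonal sum at most $2c(k-1)\le1/2$. So, for some outcome, at least $k/2$ rows have absolute off-diagonal sum below 1. These rows index a strictly diagonally dominant, hence invertible, submatrix.

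Thus $k/2\le d+1$, and $\max_ip_i\ge c\ge1/(8d+8)$. It follows that
$$\Phi(p)=h(p)\le(1+1/a)\log(8d+8).$$
Substitute this into (10) and let $\lambda\downarrow(1+a)d/2$. ∎

### C.2 Proof of Theorem 3(i)

**Lower bound.** Given an admissible matrix $(\theta_i\cdot z_j)$, take $Z=\{\pm z_j\}$. Then $\|\theta_i\|=1$, and only $\pm z_i$ satisfy $|\theta_i\cdot z|>\gamma$. A norming set must contain one of these two features for every $i$.

**Upper bound for finite $Z$.** Choose finitely many vectors $\theta$ of norm 1 that represent all the sets $C_\theta=\{z\in Z:|\theta\cdot z|>\gamma\}$. For a distribution $\nu$ on these vectors, let
$$p=\max_{z\in Z}\nu(\{\theta:z\in C_\theta\}).$$

Draw $\theta_1,\dots,\theta_k$ independently from $\nu$. Choose $z_i\in Z$, as a function of $\theta_i$, with $\theta_i\cdot z_i=1$. Join $i\ne j$ by an edge if $z_i\in C_{\theta_j}$ or $z_j\in C_{\theta_i}$. Each edge has probability at most $2p$.

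By Turán's theorem, some outcome has an independent set of size at least $k/(1+2p(k-1))$. Such a set gives an admissible matrix. Letting $k\to\infty$ yields $p\ge1/(2\mathcal K)$.

This holds for every $\nu$. By the minimax theorem, some $\mu$ on $Z$ has $\mu(C_\theta)\ge1/(2\mathcal K)$ for all $\theta$ of norm 1. Each $C_\theta$ is cut out by two open half-spaces, one of which has measure at least $1/(4\mathcal K)$. Fact 2 gives the required norming set.

**Upper bound for compact $Z$.** Part (ii) shows that $\mathcal K$ is finite. Matrices of a fixed order with bounded entries and rank at most $d$ form a compact set. Hence $\mathcal K(\gamma',d)=\mathcal K(\gamma,d)$ for some $\gamma'>\gamma$.

Choose a finite symmetric $Z'\subset Z$ with $\max_{z\in Z'}|\theta\cdot z|\ge(\gamma/\gamma')\|\theta\|$ for all $\theta$. A $\gamma'$-norming set for $Z'$ is $\gamma$-norming for $Z$. ∎

### C.3 Proof of Corollary 2

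By Theorem 3(i), it suffices to consider $\mathcal K$.

Suppose $\gamma\le A/\sqrt d$. We use the entrywise powers of Alon (2009). The $k$-th entrywise power of an admissible matrix of order $N$ has rank at most
$$r=\binom{d+k-1}k\le\frac{(2d)^k}{k!}\qquad(d\ge k).$$
Its trace is $N$, and its squared Frobenius norm is at most $N+N^2\gamma^{2k}$. Hence $N^2\le r(N+N^2\gamma^{2k})$. Choose a constant $k$ with $(2A^2)^k/k!\le1/2$. Then $N\le2r$, which is polynomial in $d$.

For the converse we use the construction of DeVore (2007). For $d\ge4$, take a prime $p\in[\sqrt d/2,\sqrt d]$ and put $k=\lfloor\gamma p\rfloor$. The graphs of two distinct polynomials of degree at most $k$ over $\mathbb F_p$ share at most $k$ points. Their normalized indicator vectors in $\mathbb R^{p^2}$ therefore have inner products in $[0,\gamma]$. Thus
$$\mathcal K(\gamma,d)\ge p^{k+1}\ge(\sqrt d/2)^{\gamma\sqrt d/2},$$
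which is not polynomially bounded when $\gamma\sqrt d$ is unbounded. ∎
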